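# Forward-Only Preparation of the Fidelity-Kernel State: Optimal Cost below Error 1/4 and a Drop above It

Claude

*Autonomous unpublished manuscript*

## Abstract

Two of the compact spectral clustering circuits of Kim, Park and Rhee call a data embedding once and its complex conjugate once. On a uniform input, these calls prepare the state $A/M$, where $A$ is the fidelity kernel matrix of $M$ data states. We study the cost of this state when the embedding is a black box that runs only forward, with neither conjugate nor inverse.

For data of rank $2\le r\le M$ and trace-distance error $e^{-cM}\le\varepsilon\le 1/4-\gamma$, the worst-case cost is $\Theta(Mr/\varepsilon)$ calls. Here $\gamma>0$ is fixed and $c>0$ depends on $\gamma$. The lower bound allows adaptive calls in superposition and postselection. The constant $1/4$ is sharp: at unrestricted rank, the cost is $\Theta(M^2)$ for every fixed error below $1/4$ and $O(M^{5/3}\log M)$ for every fixed error above it. Every fixed error below $1$ still requires $\Omega(M^{3/2}/\sqrt{\log M})$ calls.

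## 1. Introduction

Spectral methods with quantum kernels act on the matrix of fidelities $A_{ij}=|\langle x_i|x_j\rangle|^2$. Estimating it entry by entry is expensive. A standard alternative stores a kernel matrix as a density matrix, as in the quantum support vector machine [2].

Kim, Park and Rhee [1] obtain this kind of access from a short circuit. The vectors $|x_i\rangle|\bar x_i\rangle$ have Gram matrix $A$, so their adjacency and penalty circuits run the embedding $U$ beside its conjugate $\bar U$. If the gates of $U$ are known, $\bar U$ is easy to build. If the data come from an unknown quantum process, it may be unavailable. We therefore ask whether the conjugate block can be replaced by a few more calls to $U$.

The paper makes three contributions.

- **Optimal cost below error 1/4.** The two calls must be replaced by $\Theta(Mr/\varepsilon)$ forward calls, in the range stated above. At constant error, one copy of $A/M$ costs as much as a classical description of it.

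- **A threshold at error 1/4.** Above this error, an explicit algorithm beats the quadratic bound by a polynomial factor. A superlinear lower bound holds at every fixed error below $1$.

- **Limits on the clustering circuits.** Matching the acceptance probability of the adjacency circuit within a constant factor takes $\Omega(Mr)$ forward calls per shot. For random data with $r^2\log M\le cM$, preparing a state that attains a fixed fraction of the optimal clustering objective also takes $\Omega(Mr)$ forward calls. With the conjugate, two calls herald a nearly optimal state.

Section 2 fixes the model. Section 3 states the bounds and compares them with earlier work, Section 4 applies them to [1], and Section 5 concludes. The proofs are in the appendices.

## 2. Methods

### 2.1. Preliminaries and notation

- **Data and kernel.** A dataset consists of unit vectors $x_1,\dots,x_M$, and its *rank* is the dimension of their span. Put
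$$G_{ij}=\langle x_i|x_j\rangle,\qquad A=G\circ\bar G,\qquad D=\operatorname{diag}(A\mathbf 1),\qquad \Pi=I-\mathbf 1\mathbf 1^T/M,$$
where $\circ$ is the entrywise product.

- **Embedding.** An embedding is a unitary $U=\sum_i|i\rangle\langle i|\otimes U_i$ with $U_i|0\rangle=x_i$. It acts on an index register and a data register.

- **Forward algorithms.** A forward algorithm makes at most $T$ controlled calls to $U$, on arbitrary inputs. Between calls it may use any data-independent operations and unlimited quantum memory. It cannot call $\bar U$, $U^\dagger$ or $U^T$. Only calls are counted.

- **Error.** An output density matrix $\sigma$ has error $\frac12\|\sigma-A/M\|_1$. A *heralded* algorithm also reports success or failure, and its error is measured conditional on success. Algorithms not called heralded always succeed.

### 2.2. Kernel state and objective function

Applying $U$ to a blank data register and discarding that register implements the channel
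$$\rho\longmapsto\rho\circ\bar G. \tag{1}$$
One call each to $U$ and $\bar U$ therefore implements $\rho\mapsto\rho\circ A$. On the uniform superposition, the output is the *kernel state* $A/M$. On input $|\alpha\rangle$, the output passes a test for the uniform superposition with probability
$$q_a(\alpha)=\alpha^\dagger A\alpha/M.$$
This is the adjacency estimator of [1].

We extend the objective of [1] to mixed weighting states:
$$\mathcal J(\sigma)=\frac{\operatorname{tr}[\sigma(A-\xi D\mathbf 1\mathbf 1^TD)]}{\operatorname{tr}(\sigma D)},\qquad \xi=\frac1{\mathbf 1^TD\mathbf 1}.$$
This choice of $\xi$ moves the trivial eigenvalue to zero.

## 3. Theoretical Analysis

### 3.1. Call Complexity

In each statement, the positive constants $c,C$ depend only on the fixed parameters, and $M$ is sufficiently large in terms of those parameters.

**Theorem 1 (Error below 1/4).** *Fix $0<\gamma<1/4$. Let $2\le r\le M$ and $0<\varepsilon\le1/4-\gamma$.*

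*(a) There is a forward algorithm with $\lceil Mr/\varepsilon\rceil+1$ calls that has error at most $\varepsilon$ on all data of rank at most $r$.*

*(b) Let $0<s\le1$ and $\varepsilon s\ge e^{-cM}$. Suppose a heralded forward algorithm has success probability at least $s$ and error at most $\varepsilon$ for every embedding of data of rank at most $r$ on $\lceil C\log(M/(\varepsilon s))\rceil$ data qubits. Then it makes at least $cMr/\varepsilon$ calls.*

For the next result, *random data of rank $r$* means independent uniform unit vectors in a fixed $r$-dimensional complex subspace. Their embedding is the random one of Appendix B, on $O(\log M)$ data qubits.

**Theorem 2 (Random data).** *Fix $0<\gamma<1$. Let $r\ge2$ and $r^2\log M\le cM$. On random data of rank $r$, every forward algorithm with at most $cMr$ calls has expected error at least $1-1/r-\gamma$. In particular, at unrestricted rank, any fixed worst-case error below $1$ requires $\Omega(M^{3/2}/\sqrt{\log M})$ calls.*

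**Theorem 3 (Error above 1/4).** *There is a forward algorithm with $O(M^{5/3}\log M)$ calls whose error is at most $1/4+o(1)$, uniformly over all datasets and embeddings.*

The lower bounds rest on holomorphy. For suitable embeddings, the amplitudes of a forward algorithm are close to polynomials in the data that involve no conjugated variables. We show that bounded polynomials of this kind need high degree to align with the eigenvectors of $G$.

The threshold comes from splitting $G=H+L$, where $H$ has low rank and $L$ has small norm. Of the four terms in $(H+L)\circ(\bar H+\bar L)$, three can be prepared at subquadratic cost. The fourth is $L\circ\bar H$, and its trace is $\sum_iL_{ii}(1-L_{ii})\le M/4$.

### 3.2. Comparison with Earlier Conjugation Results

(i) **Conjugating an operation.** Miyazaki, Soeda and Murao [3] conjugate unknown unitaries, and Yoshida and Murao [4] find the optimal conjugation of unknown isometries. These costs grow with the ambient dimension. Preparing one kernel state is a weaker task, whose cost is bounded independently of that dimension.

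(ii) **Oracle separations.** Tang, Wright and Zhandry [5] show that conjugate queries help exponentially in testing whether a state is real, even against algorithms with inverses. That property depends on a basis. Our target depends only on pairwise fidelities.

(iii) **Transposing a mixed state.** The closest result is due to Fanizza, Grinko, Scharnhorst and Spilecki [6]. They show that transposing a rank-$r$ state on $\mathbb C^M$ to infidelity $\varepsilon$ takes $\Theta(Mr/\varepsilon)$ copies. Theorem 1(a) is their procedure followed by one call. Their lower bound does not cover our problem. An embedding lets the algorithm choose data points adaptively and keep the data register, and $A$ omits the phases of $G$.

(iv) **Tomography.** One call gives a copy of $\bar G/M$, so $O(Mr/\varepsilon^2)$ calls estimate it classically to trace distance $\varepsilon$ [7]. Round the estimate to a nearest normalized Gram matrix of unit vectors. Since (1) contracts the trace norm, this also estimates $A/M$ to error $O(\varepsilon)$. By Theorem 1, this approach is optimal at fixed error below $1/4$.

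| Access | Error | Worst-case calls for $A/M$ |
|---|---|---|
| $U$ and $\bar U$ [1] | $0$ | at most $2$ |
| $U$, rank at most $r$ | $e^{-cM}\le\varepsilon\le1/4-\gamma$ | $\Theta(Mr/\varepsilon)$ |
| $U$, any rank | fixed in $(0,1/4)$ | $\Theta(M^2)$ |
| $U$, any rank | fixed in $(1/4,1)$ | $\Omega(M^{3/2}/\sqrt{\log M})$ and $O(M^{5/3}\log M)$ |

## 4. Results for the Clustering Circuits

The first consequence concerns a single shot of the adjacency circuit.

**Corollary 4 (Adjacency estimator).** *Fix $\kappa\ge1$ and let $2\le r\le M$. Suppose a forward algorithm receives one copy of $|\alpha\rangle$ and accepts with probability in*
$$\big[\,q_a(\alpha)/\kappa,\ \ \kappa\,(q_a(\alpha)+1/M)\,\big].$$
*If this holds for every unit vector $\alpha$ and every embedding of data of rank at most $r$ on $\lceil C\log M\rceil$ data qubits, then the algorithm makes $\Omega(Mr)$ calls.*

The multiplicative accuracy matters. If $\alpha$ is known classically, choose $i,j$ uniformly and multiply the $\pm1$ outcome of a SWAP test by $M\operatorname{Re}(\bar\alpha_i\alpha_j)$. This estimates $q_a(\alpha)$ with variance at most $1$ and uses no conjugate.

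The second consequence concerns the objective itself.

**Corollary 5 (Weighting states).** *Assume the setting of Theorem 2.*

*(a) With probability $1-o(1)$ over the data, $\max\mathcal J\le(1+\gamma)/(r+1)$. On the same event, one call each to $U$ and $\bar U$ heralds, with probability at least $1/3$, a state with $\mathcal J\ge(1-\gamma)/(r+1)$.*

*(b) The output $\sigma$ of any forward algorithm with at most $cMr$ calls satisfies $\mathbb E\,\mathcal J(\sigma)\le\gamma/(r+1)$.*

Part (a) produces a quantum state rather than trained parameters. Part (b) covers every ansatz and optimizer that uses only forward calls.

## 5. Conclusions

For forward black-box access and constant error below $1/4$, the conjugate block of [1] has no substitute asymptotically cheaper than tomography. This does not affect embeddings with known gates, where the conjugate is available.

Two questions remain open here. At fixed error above $1/4$, we only place the exponent of $M$ between $3/2$ and $5/3$. We also do not determine the cost at error exactly $1/4$.

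## Appendix A. Inequalities for Holomorphic Polynomials

Let $y_1,\dots,y_M$ be independent uniform unit vectors in $\mathbb C^d$, with Gram matrix $Y$. A *polynomial* is a holomorphic polynomial in their coordinates, with coefficients in a Hilbert space. Norms of polynomials are taken pointwise.

Let $\mathcal P$ be the orthogonal projection in $L^2$ onto the closure of the polynomials. Write $F_{\mathbf k}$ for the part of $F$ that has degree $k_j$ in $y_j$ for every $j$. Different parts are orthogonal under any measure invariant under the phase rotations $y_j\mapsto e^{i\theta_j}y_j$. The projection $\mathcal P$ commutes with these rotations.

The first lemma is a form of the standard commutation relation for Toeplitz operators on the sphere.

**Lemma 6.** *Let $\mathcal K$ be a Hilbert space. If a polynomial $f$ with values in $\mathbb C^d\otimes\mathcal K$ is homogeneous of degree $k$ in $y_j$, then*
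$$\tfrac12\,\mathbb E\|\mathcal P(y_j^\dagger f)\|^2\le\mathbb E\|y_j^\dagger f\|^2-\frac{\mathbb E\|f\|^2}{k+d}.$$

*Proof.* Fix the other variables and write $y=y_j$, with coordinates $y_a$. Monomials are orthogonal, and
$$\mathbb E|y^\beta|^2=\frac{\beta!}{d(d+1)\cdots(d+|\beta|-1)}.$$
Let $\mathcal D_a=\mathcal P\bar y_a$ be the adjoint of multiplication by $y_a$. It vanishes on constants and equals $\partial_a/(k+d-1)$ in degree $k\ge1$. The product rule gives, in degree $k$,
$$(k+d)\mathcal D_by_a=\delta_{ab}+(k+d-1)y_a\mathcal D_b.$$
Apply this to $f_b$, pair with $f_a$, and sum over $a,b$:
$$(k+d)\,\mathbb E\|y^\dagger f\|^2=\mathbb E\|f\|^2+(k+d-1)\,\mathbb E\|\mathcal P(y^\dagger f)\|^2.$$
If $k\ge1$, then $(k+d-1)/(k+d)\ge1/2$. If $k=0$, then $\mathcal P(y^\dagger f)=0$. ∎

**Lemma 7.** *For $0<\delta<1$ there are $\eta\in(0,\delta/2]$ and $c_0>0$ with the following property. If $M$ is large and $d\le c_0M$, then with probability at least $1-e^{-c_0M}$ we have $\|M^{-1}\sum_jy_j\|^2\le\delta$ and*
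$$(1-\delta)\frac Md I\preceq\sum_{j\notin S}y_jy_j^\dagger\preceq(1+\delta)\frac MdI\qquad\text{for all }|S|\le\eta M. \tag{2}$$

*Proof.* For a unit vector $v$, the variable $d|\langle v,y_j\rangle|^2$ has mean $1$ and $k$th moment at most $k!$. By Bernstein's inequality, its sum over $j\notin S$ deviates from its mean by more than $\delta M/4$ with probability at most $2e^{-\Omega(\delta^2M)}$.

Take a union bound over at most $(e/\eta)^{\eta M}$ sets and a $1/4$-net of at most $9^{2d}$ unit vectors. Passing from the net to the sphere doubles the deviation. This proves (2) for small $\eta$ and $c_0$.

The norm of the average has mean at most $M^{-1/2}$, and changing one vector changes it by at most $2/M$. The bounded differences inequality gives the remaining claim. ∎

Call a polynomial $\Psi=(\Psi_1,\dots,\Psi_M)$ *bounded* if $\|\Psi\|^2=\sum_j\|\Psi_j\|^2\le1$ on the product of unit spheres.

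**Proposition 8.** *In the setting of Lemma 7, a bounded $\Psi$ of degree at most $\delta Md-1$ satisfies*
$$\mathbb E\Big\|\sum_jy_j\otimes\Psi_j\Big\|^2\le4\delta\frac Md\,\mathbb E\|\Psi\|^2+2Me^{-c_0M/2}.$$

*Proof.* Put
$$F=\sum_jy_j\otimes\Psi_j,\qquad a=\mathbb E\|F\|^2,\qquad b=\mathbb E\|\Psi\|^2,\qquad \Lambda=\sum_j\mathbb E\|\mathcal P(y_j^\dagger F)\|^2.$$
Each $\Psi_j$ is holomorphic, so
$$a=\sum_j\mathbb E\langle\mathcal P(y_j^\dagger F),\Psi_j\rangle\le\sqrt{\Lambda b}.$$
Every multidegree of $F$ has $\sum_jk_j\le\delta Md$. Convexity gives $\sum_j(k_j+d)^{-1}\ge(1-\delta)M/d$. Sum Lemma 6 over $j$ and $\mathbf k$, and use $\sum_j\|y_j^\dagger F\|^2\le\|Y\|\|F\|^2$:
$$\frac\Lambda2\le\mathbb E\Big[\Big(\|Y\|-(1-\delta)\frac Md\Big)\|F\|^2\Big]\le2\delta\frac Md\,a+M^2e^{-c_0M}.$$
The last step uses (2) with $S=\emptyset$, and the bounds $\|Y\|\le M$ and $\|F\|^2\le M$ where (2) fails. Hence $a^2\le4\delta(M/d)ab+2M^2e^{-c_0M}$, which implies the claim. ∎

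For $d\ge2$, define
$$Q_j=y_jy_j^\dagger-I/d,\qquad W_{ij}=\operatorname{tr}(Q_iQ_j)=|Y_{ij}|^2-1/d,\qquad\mu=\frac M{d(d+1)}.$$
In the space of traceless matrices with the Frobenius norm, each $Q_j$ has mean zero, norm at most $1$, and covariance $I/[d(d+1)]$. The matrix Chernoff bound [8] gives
$$\Pr[\|W\|>(1+\delta)\mu]\le d^2e^{-\delta^2\mu/3}.$$
Let $\mathcal G$ be the event that (2) holds and $\|W\|\le(1+\delta)\mu$. It is invariant under phase rotations. If $d^2\log M\le cM$ with $c=c(\delta)$ small, then $\Pr(\mathcal G^c)\le M^{-10}$ for large $M$.

**Proposition 9.** *Under these conditions, a bounded $\Psi$ of degree at most $\eta^2Md$ satisfies*
$$\mathbb E\Big\|\sum_jQ_j\otimes\Psi_j\Big\|^2\le7\delta\mu,$$
*with the Frobenius norm on the matrix factor.*

*Proof.* Let $F=\mathcal P\sum_jQ_j\otimes\Psi_j$ and $a=\mathbb E\|F\|^2$. The polynomial $F$ is traceless and has degree at most $\eta^2Md$.

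The remainder $(1-\mathcal P)(Q_j\otimes\Psi_j)$ is holomorphic in every variable except $y_j$. In that variable it is orthogonal to all polynomials. The remainders are therefore mutually orthogonal, and the quantity to be bounded is at most $a+1$.

We first bound $F$ pointwise. Let $f_k$ be the part of $y_{ja}\Psi_j$ of degree $k\ge1$ in $y_j$. It is bounded by $1$ on the spheres. Cauchy's estimate at radius $1/k$ gives $\|\partial_{jb}f_k\|\le k(1+1/k)^k\le ek$. By the formula for $\mathcal D_b$, each entry of $\mathcal P(y_jy_j^\dagger\otimes\Psi_j)$ has norm at most $eM^2$. Since $d\le\sqrt M$, we get $\|F\|\le M^4$.

As in Proposition 8, $a^2\le\Lambda$, where now $\Lambda=\sum_j\mathbb E\|\mathcal P(y_j^\dagger Fy_j)\|^2$. Apply Lemma 6 to each $F_{\mathbf k}y_j$:
$$\frac\Lambda2\le\mathbb E\big[\|W\|\,\|F\|^2\big]-\sum_{\mathbf k}\mathbb E\sum_j\frac{\|F_{\mathbf k}y_j\|^2}{k_j+d+1}.$$
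For each $\mathbf k$, at most $\eta M$ indices have $k_j>\eta d$. Drop these indices and use (2). On $\mathcal G$, the inner sum is at least $\frac{1-\delta}{1+\eta}\mu\|F_{\mathbf k}\|^2$. The parts $F_{\mathbf k}$ remain orthogonal on $\mathcal G$, so
$$\Lambda/2\le3\delta\mu a+M^9\Pr(\mathcal G^c).$$
Thus $a\le6\delta\mu+1$. Since $\mu\to\infty$, we have $a+1\le7\delta\mu$ for large $M$. ∎

## Appendix B. From Circuits to Polynomials

For $0<p\le1$, consider the data
$$x_j=\sqrt{1-p}\ \oplus\ \sqrt p\,y_j\in\mathbb C^{d+1}. \tag{3}$$
Calls on blank data registers give polynomial amplitudes, as in the polynomial method [9]. To handle other inputs, we hide the rest of the unitary behind a random permutation. We then use the hybrid argument for permutation inversion from [10].

Purify the algorithm, and let $\Phi=\sum_j|j\rangle\otimes\Phi_j$ be the successful part of its final vector. Its unnormalized output $\tilde\sigma$ satisfies
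$$\operatorname{tr}(Y\tilde\sigma)=\Big\|\sum_jy_j\otimes\Phi_j\Big\|^2,\qquad\operatorname{tr}(W\tilde\sigma)=\Big\|\sum_jQ_j\otimes\Phi_j\Big\|^2. \tag{4}$$

**Lemma 10.** *Let $T\ge1$ and $0<\zeta\le1$. There is a random embedding $U^\pi$ of (3), on $O(\log(2dT/\zeta))$ data qubits and with $\pi$ independent of $y$, with the following property. For every heralded forward algorithm with at most $T$ calls, there are bounded polynomials $\Psi^\pi$ of degree at most $3pT+\log_2(1/\zeta)+1$ such that*
$$\mathbb E_\pi\|\Phi^\pi(y)-\Psi^\pi(y)\|^2\le9\zeta^2\qquad\text{for every }y.$$

*Proof.* Let $B=\lceil16T^3/\zeta^2\rceil$, and use the data space $\mathbb C|0\rangle\oplus(\mathbb C^{d+1}\otimes\mathbb C^B)$. Operators act as the identity on any padding. Call the last factor the *key*, and place every $x_j$ at key $1$.

Let $R_j$ be the reflection along $|0\rangle-x_j$, which exchanges these two vectors. For a uniform permutation $\pi$, let $V_\pi$ permute the keys and fix $|0\rangle$. Let $\Gamma$ project onto the complement of $|0\rangle$ and the key-$1$ subspace. Define
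$$U_j^\pi=R_jV_\pi,\qquad C_j^\pi=(|x_j\rangle\langle0|+\Gamma)V_\pi.$$
The operator $C_j^\pi$ is a contraction, and it is affine and holomorphic in $y_j$. It agrees with $U_j^\pi$ except at key $\pi^{-1}(1)$.

*Replacing $U$ by $C$.* Choose $\pi_0$ uniformly and put $k_0=\pi_0^{-1}(1)$. Choose independent uniform keys $k_1,\dots,k_T$, and set $\pi_t=\pi_{t-1}\circ(k_{t-1}\ k_t)$. Each $\pi_t$ is uniform and sends $k_t$ to $1$.

Consider the hybrid run that uses $U^{\pi_t}$ at call $t$. Its state before that call is independent of $k_t,\dots,k_T$, so its expected squared norm on these keys is at most $T/B$. Both $U^{\pi_T}$ and $C^{\pi_T}$ agree with $U^{\pi_t}$ off these keys. By telescoping, each of their runs is within $2T\sqrt{T/B}$ of the hybrid run in $L^2$. The two runs are therefore within $\zeta$ of each other.

*Truncating the degree.* The successful part of the run with $C^\pi$ is a bounded polynomial. If $y$ is replaced by $\lambda y$ with $|\lambda|=2$, each call has norm at most $\sqrt{1+3p}$. By Cauchy's estimate, the part of total degree $k$ has norm at most
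$$2^{-k}(1+3p)^{T/2}\le2^{3pT-k}.$$
Delete the degrees above $\lceil3pT+\log_2(1/\zeta)\rceil$, which moves the polynomial by at most $\zeta$. Dividing by $1+\zeta$ restores boundedness and moves it by at most $\zeta$ more. ∎

**Proposition 11.** *For $0<\delta<1$ there is $c_1>0$ with the following property. Let $M$ be large, $d\le c_1M$, $e^{-c_1M}\le\zeta\le1$ and $T\le\delta Md/(6p)$. For the embedding of Lemma 10, every heralded forward algorithm with at most $T$ calls satisfies*
$$\mathbb E\operatorname{tr}(Y\tilde\sigma)\le16\delta\frac Md\,\mathbb E\operatorname{tr}\tilde\sigma+O(M\zeta^2)+e^{-c_1M}. \tag{5}$$

*Proof.* Take $c_1=\min(\delta/8,c_0/4)$. The degree in Lemma 10 is then at most $\delta Md-1$. By (4) and $\|Y\|\le M$, the left side of (5) is at most
$$2\,\mathbb E\Big\|\sum_jy_j\otimes\Psi_j\Big\|^2+18M\zeta^2.$$
Apply Proposition 8 for each $\pi$, and use $\mathbb E\|\Psi\|^2\le2\,\mathbb E\operatorname{tr}\tilde\sigma+18\zeta^2$. ∎

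## Appendix C. Proofs of Theorem 1 and Corollary 4

The upper bounds use two known tools.

**Random purification** [5, Lemma 2.11]. There is a channel that maps $\rho^{\otimes n}$, for every $\rho$ on $\mathbb C^M$ of rank at most $r$, to $\mathbb E_\psi(\psi\psi^\dagger)^{\otimes n}$. Here $\psi\in\mathbb C^M\otimes\mathbb C^r$ is a uniformly random purification of $\rho$.

**Covariant measurement** [11], in Gaussian form. On the symmetric subspace, use the POVM with density $(zz^\dagger)^{\otimes n}/n!$ relative to the standard complex Gaussian measure. On $\psi^{\otimes n}$, the outcome has density $|\langle\psi,z\rangle|^{2n}/n!$. Hence
$$z=\omega\psi+z_\perp, \tag{6}$$
where $|\omega|^2$ has the Gamma$(n+1,1)$ law and $z_\perp$ is an independent standard Gaussian on $\psi^\perp$. In particular,
$$\mathbb E\frac{zz^\dagger}{\|z\|^2}=\frac{n\psi\psi^\dagger+I}{n+Mr}.$$

*Proof of Theorem 1(a).* Use (1) to make $n=\lceil Mr/\varepsilon\rceil$ copies of $\bar G/M$. Following [6], purify them, measure, prepare $\bar z/\|z\|$, and discard the purifying register. The resulting state is within $Mr/(n+Mr)\le\varepsilon$ of $G/M$. One more call applies (1), which maps $G/M$ to $A/M$. ∎

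*Proof of Theorem 1(b).* Take $\delta=\gamma/80$ and the data (3), with
$$p=2\varepsilon,\qquad d=\min(r-1,\lfloor c_1M\rfloor),\qquad\zeta=\varepsilon s/M.$$
The rank is at most $r$, and $d=\Omega(r)$. Suppose that $T\le\delta Md/(6p)$. The embedding then needs $O(\log(M/(\varepsilon s)))$ data qubits. If $c\le c_1/2$, Proposition 11 applies.

The kernel is a sum of positive semidefinite terms:
$$A=(1-p)^2\mathbf 1\mathbf 1^T+p(1-p)(Y+\bar Y)+p^2\,Y\circ\bar Y. \tag{7}$$
Let $\sigma$ be the output conditional on success. By (7),
$$\operatorname{tr}(\Pi\sigma)\le1-(1-p)^2+\varepsilon\le5\varepsilon.$$
On the event of Lemma 7, the positive semidefinite matrix $Y'=\Pi Y\Pi$ has rank at most $d$, trace at least $(1-\delta)M$, and norm at most $(1+\delta)M/d$. Also $\operatorname{tr}(Y'Y)=\operatorname{tr}(Y'^2)\ge(\operatorname{tr}Y')^2/d$. Therefore
$$\operatorname{tr}(Y'\sigma)\ge\big[p(1-p)(1-\delta)^2-\varepsilon(1+\delta)\big]\frac Md\ge(4\gamma-5\delta)\varepsilon\frac Md\ge3\gamma\varepsilon\frac Md.$$

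Append the measurement $\{\Pi,I-\Pi\}$ to the algorithm, and require the outcome $\Pi$ for success. Let $\bar s\ge s$ be the original success probability averaged over instances. Then (5) gives
$$3\gamma\varepsilon\frac Md\,(\bar s-e^{-c_0M})\le\gamma\varepsilon\bar s\,\frac Md+O(M\zeta^2)+e^{-c_1M}.$$
It follows that
$$2\gamma\varepsilon s\le O\big((\varepsilon s)^2/M\big)+2e^{-c_1M}.$$
For large $M$, this contradicts $\varepsilon s\ge e^{-c_1M/2}$. Hence $T>\delta Md/(12\varepsilon)=\Omega(Mr/\varepsilon)$. ∎

*Proof of Corollary 4.* The acceptance operator $E$ satisfies
$$\frac{A}{\kappa M}\preceq E\preceq\frac{\kappa(A+I)}M.$$
Feed the algorithm half of a maximally entangled state, and output the other half on acceptance. This gives $\tilde\sigma=E^T/M$.

Use (3) with $p=1/2$ and $d=\min(r-1,\lfloor c_1M\rfloor)$. Since $A^T=A\succeq Y/4$ and $\operatorname{tr}(Y^2)\ge M^2/d$,
$$\operatorname{tr}(Y\tilde\sigma)\ge\frac1{4\kappa d},\qquad\operatorname{tr}\tilde\sigma\le\frac{2\kappa}M.$$
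With $\delta=1/(256\kappa^2)$ and $\zeta=M^{-2}$, these bounds contradict (5) unless $T>\delta Md/3$. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 5

Use (3) with $p=1$ and $d=r$, so that $A=W+\mathbf 1\mathbf 1^T/r$. Choose $\delta$ small in terms of $\gamma$, and then $c$ small in terms of $\delta$. Use the embedding of Lemma 10 with $T=\lfloor cMr\rfloor$ and $\zeta=1/M$. The resulting degree is at most $\eta^2Mr$. By Proposition 9 and (4), every heralded forward algorithm with at most $T$ calls satisfies
$$\mathbb E\operatorname{tr}(W\tilde\sigma)\le14\delta\mu+18/M\le15\delta\mu. \tag{8}$$

*Proof of Theorem 2.* The positive semidefinite matrix $W$ has trace $M(1-1/r)$ and rank at most $r^2-1$. Hence
$$\operatorname{tr}(WA)/M\ge\operatorname{tr}(W^2)/M\ge(1-1/r)\mu.$$
On $\mathcal G$, the error is therefore at least
$$\frac{(1-1/r)\mu-\operatorname{tr}(W\sigma)}{(1+\delta)\mu}.$$
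By (8), the expected error is at least $1-1/r-17\delta$. For the last assertion, take $r=\lfloor\sqrt{cM/\log M}\rfloor$ and $\gamma$ small. ∎

*Proof of Corollary 5.* Since $D\mathbf 1=A\mathbf 1$,
$$\alpha^\dagger(A-\xi D\mathbf 1\mathbf 1^TD)\alpha=\min_{u\in\mathbb C}\,(\alpha-u\mathbf 1)^\dagger A(\alpha-u\mathbf 1)\le\alpha^\dagger\Pi W\Pi\alpha.$$
On $\mathcal G$, (2) places every diagonal entry of $D$ between $(1-\delta)M/r$ and $(1+\delta)M/r$. On this event,
$$\mathcal J(\sigma)\le\frac{\operatorname{tr}(W\,\Pi\sigma\Pi)}{(1-\delta)(r+1)\mu},$$
which gives the upper bound on $\max\mathcal J$. We always have $\mathcal J\le1$, because $A\preceq D$. Applying (8) to $\tilde\sigma=\Pi\sigma\Pi$ proves (b).

For the rest of (a), prepare $A/M$ and herald on $\Pi$. The output is $\sigma=\Pi W\Pi/\operatorname{tr}(\Pi W)$. Since $\mathbb E\,\mathbf 1^TW\mathbf 1\le M$, with probability $1-o(1)$ both $\mathcal G$ and $\mathbf 1^TW\mathbf 1\le M^{5/4}$ hold.

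The success probability is then $\operatorname{tr}(\Pi W)/M=1-1/r-o(1)$. The rank bound gives
$$\operatorname{tr}(A\sigma)\ge\frac{\operatorname{tr}(\Pi W)}{r^2-1}=(1-o(1))\mu.$$
Because $\xi\le r/M^2$ and $r\le\sqrt M$, the penalty is at most $\xi\|W\mathbf 1\|^2\le rM^{-3/4}\|W\|=o(\mu)$. Thus $\mathcal J(\sigma)\ge(1-o(1))/[(1+\delta)(r+1)]$. ∎

## Appendix E. Proof of Theorem 3

Put $h=\lceil M^{2/3}\rceil$ and $t=\lceil M^{2/3}\log M\rceil$. Make $2tM$ copies of $\bar G/M$, and apply random purification with $r=M$. Condition on the purification
$$\psi=M^{-1/2}\sum_i|i\rangle\otimes X|i\rangle,\qquad X\in\mathbb C^{M\times M},\quad X^\dagger X=G.$$
Measure two batches of $tM$ copies as in (6). View the outcomes as matrices and divide them by $\sqrt t$. For the analysis, add and subtract an independent standard Gaussian multiple of $\psi$. This writes the two independent outcomes as
$$Z_b=\theta_bX+N_b/\sqrt t\qquad(b=1,2),$$
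where $N_b$ has independent standard complex Gaussian entries.

With probability $1-o(1)$, we have $\big||\theta_b|^2-1\big|\le M^{-1/2}$ and $\|N_b\|=O(\sqrt M)$. All estimates below also hold with probability $1-o(1)$, uniformly in $X$.

**Step 1: Split the Gram matrix.** Let $P$ project onto the top $h$ left singular vectors of $Z_1$, and put $P^\perp=I-P$. Define
$$H=X^\dagger PX,\qquad L=X^\dagger P^\perp X.$$
Both matrices are positive semidefinite, and $H+L=G$. Write $s_k$ for the $k$th largest singular value. Weyl's inequality gives
$$|\theta_1|\,\|P^\perp X\|\le s_{h+1}(Z_1)+\frac{\|N_1\|}{\sqrt t}\le|\theta_1|\,s_{h+1}(X)+\frac{2\|N_1\|}{\sqrt t}.$$
Since $s_{h+1}(X)^2\le M/h$ and $t\ge h$, we obtain $\|L\|=O(M/h)$.

**Step 2: Estimate $H$.** Put $\hat H=Z_2^\dagger PZ_2$. The projector $P$ is independent of $N_2$, so
$$\mathbb E\|PN_2\|_F^2/t=hM/t=o(M).$$
Markov's and Hölder's inequalities, with $\|X\|_F^2=M$, give $\|\hat H-H\|_1=o(M)$.

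**Step 3: Estimate $L\circ\bar L$.** Put
$$\hat L=Z_2^\dagger P^\perp Z_2-\frac{M-h}{t}I.$$
Condition on $P$. Each entry of $X^\dagger P^\perp N_2$ is Gaussian with variance at most $1$. Each entry of $N_2^\dagger P^\perp N_2-(M-h)I$ is a sum of $M-h$ independent centered subexponential variables. Gaussian and Bernstein tail bounds, with a union bound, give
$$\max_{i,j}|\hat L_{ij}-L_{ij}|\le\nu:=\frac{C\sqrt{M\log M}}t$$
for an absolute constant $C$. Here we used $t\le M$.

Set $K_{ij}=|\hat L_{ij}|^2$ if $|\hat L_{ij}|>2\nu$, and $K_{ij}=0$ otherwise. A kept entry has $|L_{ij}|\ge\nu$, and a deleted entry has $|L_{ij}|\le3\nu$. In both cases,
$$\big|K_{ij}-|L_{ij}|^2\big|\le3\nu|L_{ij}|.$$
Since $\operatorname{tr}L\le M$,
$$\|K-L\circ\bar L\|_1\le3\nu\sqrt M\,\|L\|_F\le3\nu M\sqrt{\|L\|}=O\Big(\frac M{\sqrt{\log M}}\Big).$$
The positive part $K_+$ is a nearest positive semidefinite matrix to $K$ in trace norm. Replacing $K$ by $K_+$ therefore at most doubles this error.

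**Step 4: Prepare the output.** The matrices $\hat H$ and $K_+$ are known classically. Choose between them with probabilities proportional to their traces. In the first case, prepare $\hat H/\operatorname{tr}\hat H$ and apply (1) with one call. In the second, prepare $K_+/\operatorname{tr}K_+$.

The output is the normalization of $\hat H\circ\bar G+K_+$. Because (1) contracts the trace norm, this matrix is within $o(M)$ in trace norm of
$$A_0=H\circ\bar G+L\circ\bar L.$$
The omitted term $A-A_0=L\circ\bar H$ is positive semidefinite, and
$$\operatorname{tr}(A-A_0)=\sum_iL_{ii}(1-L_{ii})\le M/4.$$
Thus $A/M$ is a mixture in which $A_0/\operatorname{tr}A_0$ has weight at least $3/4$, and the two states are within trace distance $1/4$. Averaging over the purification and the measurement outcomes gives error at most $1/4+o(1)$. The number of calls is $2tM+1=O(M^{5/3}\log M)$. ∎
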